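# Corner jumps in $L^2$ Dirichlet boundary control of Stokes flows: a sharp anisotropy threshold and convergence beyond order one half on convex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Mateos, Singler and Zhang showed that $L^2(\Gamma)$-regularized optimal Dirichlet controls of Stokes flows can jump at the corners of a convex polygon. We determine how much the inner product of $L^2(\Gamma)$ must be changed to prevent this. Consider penalties $\int_\Gamma Au\cdot u$ with a bounded, uniformly positive definite matrix weight $A$. If the limiting condition number of $A$ at a corner of angle $\omega$ is less than $\cot^2(\omega/4)$, the discontinuity persists for generic targets. Continuous elements on quasi-uniform meshes then have order at most $1/2$. An explicit weight attains the threshold and makes the control continuous for every target in $H^m$, $m>0$.

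With this weight, Mini and Taylor–Hood elements of degree $k$ approximate the control with every order below $\min\{k,\xi-1/2,5/2\}$, where $\xi$ is the Stokes singular exponent. The same weight yields a method of every order below $\min\{k,\xi-1/2,3/2\}$ for the original, unweighted problem. Both estimates assume a convex polygon, quasi-uniform meshes and a sufficiently smooth target. Both methods change only the boundary mass matrix. On nonconvex polygons no weight makes all controls bounded. In contrast, on every polygon there are nonlocal inner products, arbitrarily close to the usual one, that give continuous controls for all targets in $H^m$, $m>0$.

## 1 Introduction

In Dirichlet boundary control, the penalty on the control determines the regularity of the minimizer, and with it the accuracy of finite element approximations. For the Poisson equation, the $L^2(\Gamma)$ penalty is analyzed in [1, 2, 5]. On a convex polygon and for regular data, it gives continuous controls that vanish at the corners. The energy penalty in $H^{1/2}(\Gamma)$ is analyzed in [16, 18].

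The Stokes system behaves differently. Gong, Mateos, Singler and Zhang [12] found that the $L^2$-optimal control contains the adjoint pressure multiplied by the normal vector, so it can jump at convex corners. They point out that this limits their discretization to order $1/2$ [12, Remark 5.11], and they observe this order numerically. Error estimates for the $L^2$ problem were later given by Zhou and Gong [19]. Two remedies have been studied: tangential controls, for which the pressure drops out [6, 11], and controls in the energy space [12]. Both shrink the control space.

In this work we keep the control space and change only its inner product. We find the exact amount of anisotropy that is needed to remove the jumps. We then use the extremal inner product to pass the order $1/2$, also for the original problem. We know of no earlier estimate of order above $1/2$ for that problem on quasi-uniform meshes.

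We now formulate the problem. Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with boundary $\Gamma$ and outer normal $n$. It has corners $x_j$, interior angles $\omega_j\ne\pi$ and sides $\Gamma_j=[x_j,x_{j+1}]$. Scalar and vector valued spaces are written alike. We use $(\cdot,\cdot)$ and $\|\cdot\|$ in $L^2(\Omega)$, $(\cdot,\cdot)_\Gamma$ and $\|\cdot\|_\Gamma$ in $L^2(\Gamma)$, and $\|\cdot\|_m$ in $H^m(\Omega)$. The control space is
$$V^0(\Gamma)=\{u\in L^2(\Gamma):(u,n)_\Gamma=0\}.$$
For $u\in V^0(\Gamma)$, let $Eu=y$ be the very weak solution of
$$-\Delta y+\nabla p=0,\quad \nabla\cdot y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{1.1}$$
Given $\alpha>0$ and $y_d\in L^2(\Omega)$, we consider
$$\min_{u\in V^0(\Gamma)}J(u)=\frac12\|Eu-y_d\|^2+\frac\alpha2(Au,u)_\Gamma. \tag{1.2}$$
Here $A$ is a bounded, self-adjoint, coercive operator on $L^2(\Gamma)$. The choice $A=I$ is the problem of [12, Section 3].

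We call $A$ a *weight* if it is multiplication by a measurable field of symmetric $2\times2$ matrices. A weight is *piecewise smooth* if it is smooth on each closed side. The *anisotropy* of a weight at a corner is
$$\kappa_j(A)=\lim_{\varepsilon\to0}\ \operatorname*{ess\,sup}_{|x-x_j|<\varepsilon}\frac{\lambda_{\max}(A(x))}{\lambda_{\min}(A(x))}.$$

Let $\omega$ be the largest angle. The singular exponent $\xi$ is the smallest positive real part of a root $\zeta\neq1$ of
$$\sin^2(\zeta\omega)=\zeta^2\sin^2\omega. \tag{1.3}$$
One has $\xi>1$ if $\Omega$ is convex, and $1/2<\xi<1$ otherwise [9].

Section 2 collects regularity results and the optimality condition. In Section 3 we prove the lower bound: on a convex polygon, $\kappa_j(A)<\cot^2(\omega_j/4)$ forces a discontinuity at $x_j$ for generic targets. In Section 4 we construct a weight $M$ that attains this value at every corner and removes all discontinuities for targets in $H^m(\Omega)$, $m>0$. We also show that the construction needs convexity, and that the lower bound fails for nonlocal $A$. Section 5 contains the finite element analysis for convex polygons and quasi-uniform meshes. Section 6 applies the results to the domains used in [12].

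**Remark 1.1.** Several tools are borrowed. The angle bound in Section 3 is the Kantorovich inequality [14, Section 7.4]. Vector fields transversal to a nonsmooth boundary are classical [13, Section 1.5]. Our error splitting follows [2, Theorem 3.2]. The gain of half an order from estimates near the boundary was developed for the Poisson equation in [15, 17, 18], and Lemma 5.4 is a weighted form of the superapproximation argument used for Stokes elements in [4].

## 2 Regularity results

For $g\in L^2(\Omega)$, let $(z(g),q(g))\in H^1_0(\Omega)\times L^2_0(\Omega)$ solve
$$-\Delta z+\nabla q=g,\qquad\nabla\cdot z=0,$$
and let $t(g)=\partial_nz(g)-q(g)n$. The very weak solution of (1.1) is characterized by
$$(Eu,g)=-(u,t(g))_\Gamma\qquad\forall g\in L^2(\Omega). \tag{2.1}$$

The following results come from [9, 11]. We use them as stated in [12, Theorems 2.1, 2.2 and 2.4].

**Theorem 2.1.**

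(a) On every polygon, $t:L^2(\Omega)\to L^2(\Gamma)$ and $E:V^0(\Gamma)\to H^{1/2}(\Omega)$ are bounded.

(b) If $\Omega$ is convex and $1\le\mu<\xi$, then $\|z(g)\|_{1+\mu}+\|q(g)\|_\mu\le C\|g\|_{\mu-1}$.

(c) If $\Omega$ is convex and $0\le\sigma<3/2$, then $\|Eu\|_{\sigma+1/2}\le C\|u\|_{H^\sigma(\Gamma)}$. For $\sigma\ge1/2$, $Eu$ is the variational solution, and its pressure satisfies the same bound in $H^{\sigma-1/2}(\Omega)$.

We set
$$X^s=\prod_jH^s(\Gamma_j)\quad(0\le s<1/2),\qquad X^s=C(\Gamma)\cap\prod_jH^s(\Gamma_j)\quad(s>1/2).$$
For $s<3/2$, $s\ne1/2$, this is the space $H^s(\Gamma)$.

Problem (1.2) is strictly convex and coercive. We denote its solution by $\bar u$ and put $\bar y=E\bar u$ and $\bar g=\bar y-y_d$. Define
$$\lambda(g)=\frac{(A^{-1}t(g),n)_\Gamma}{(A^{-1}n,n)_\Gamma},\qquad Kg=\frac1\alpha A^{-1}\big(t(g)-\lambda(g)n\big)\in V^0(\Gamma). \tag{2.2}$$

**Lemma 2.2.** We have $\bar u=K\bar g$. Conversely, for any $g\in L^2(\Omega)$, the target $y_d=EKg-g$ has $\bar u=Kg$ and $\bar g=g$. The map $y_d\mapsto\bar g$ is an isomorphism of $H^m(\Omega)$ for $0\le m\le1/2$.

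*Proof.* A control $u\in V^0(\Gamma)$ is optimal if and only if
$$\alpha(Au,v)_\Gamma+(Eu-y_d,Ev)=0\qquad\forall v\in V^0(\Gamma). \tag{2.3}$$
By (2.1), this says that $\alpha Au-t(Eu-y_d)$ is a constant multiple of $n$. The constraint $(u,n)_\Gamma=0$ determines the constant, so (2.3) is equivalent to $u=K(Eu-y_d)$. This proves the first two claims. The maps $y_d\mapsto\bar g$ and $g\mapsto EKg-g$ are therefore mutually inverse. Both are bounded on $H^m(\Omega)$ by Theorem 2.1(a). ∎

We also need the classical singular solutions.

**Lemma 2.3.** Let $\zeta$ be a root of (1.3) with real part $\xi$. Let $x_j$ be a corner of angle $\omega$, and put $r=|x-x_j|$. There are $g\in C^\infty(\overline\Omega)$, $c\in\mathbb R$ and $a\in\mathbb C^2\setminus\{0\}$, with $a$ real if $\zeta$ is real, such that
$$t(g)-\lambda(g)n=\operatorname{Re}(r^{\zeta-1}a)-cn\qquad\text{on }\Gamma_j\text{ near }x_j .$$

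*Proof.* Use polar coordinates with $\theta=0$ on $\Gamma_j$. Since $\zeta\neq 0,1$ solves (1.3), there is a nonzero biharmonic function $\psi=r^{1+\zeta}f(\theta)$ with $f=f'=0$ at $\theta=0,\omega$ [13, Chapter 7]. We take $f$ real if $\zeta$ is real.

The field $\operatorname{curl}\psi$ solves the homogeneous Stokes system with a pressure $Q$ that is homogeneous of degree $\zeta-1$. On $\theta=0$ we have $\partial_n\operatorname{curl}\psi-Qn=r^{\zeta-1}a$. Up to sign, the tangential and normal components of $a$ are $f''(0)$ and $f'''(0)/(\zeta-1)$. They cannot both vanish, because $f\ne0$ solves a linear ordinary differential equation of order four.

Let $\chi$ be a smooth cutoff with small support that equals one near $x_j$. Take $z=\operatorname{Re}\operatorname{curl}(\chi\psi)$ and $g=-\Delta z+\nabla\operatorname{Re}(\chi Q)$. This $g$ vanishes near $x_j$ and is smooth. ∎

## 3 A lower bound for the anisotropy

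The weight in the following theorem is only assumed to be measurable.

**Theorem 3.1.** Let $\Omega$ be convex, let $0<m\le1/2$, and let $A$ be a weight with
$$\kappa_j(A)<\cot^2(\omega_j/4). \tag{3.1}$$
There is a nonzero bounded linear functional $\pi_j$ on $H^m(\Omega)$ such that the following statements hold whenever $\pi_j(y_d)\neq0$.

(a) The control $\bar u$ has no representative that is continuous at $x_j$, and $\bar u\notin H^{1/2}(\Gamma)$.

(b) For every $k$ there are $c,\ell_0>0$ such that, for $0<\ell\le\ell_0$,
$$\|\bar u-v\|_\Gamma\ge c\,\ell^{1/2}$$
for every $v$ that is continuous at $x_j$ and is a polynomial of degree at most $k$ on each of the two boundary segments of length $\ell$ ending at $x_j$.

The targets with $\pi_j(y_d)\ne0$ form an open dense subset of $H^m(\Omega)$, which contains polynomials.

*Proof.* Let $g\in H^m(\Omega)$. Theorem 2.1(b) applies with some $\mu>1$, so $\nabla z(g)$ and $q(g)$ are continuous on $\overline\Omega$. Since $z(g)$ vanishes on two nonparallel sides, $\nabla z(g)(x_j)=0$. Define
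$$\pi_j(y_d)=q(\bar g)(x_j)+\lambda(\bar g).$$
By Lemma 2.2, this functional is bounded and
$$\alpha\bar u(x)=-\pi_j(y_d)\,A(x)^{-1}n(x)+o(1)\qquad\text{as }x\to x_j. \tag{3.2}$$

To see that $\pi_j\ne0$, put $\varphi=|x-x_j|^2$ and choose the target for which $\bar g=\nabla\varphi$. Then $z(\bar g)=0$ and $q(\bar g)-\varphi$ is constant. Hence
$$\pi_j(y_d)=-\frac{(\varphi A^{-1}n,n)_\Gamma}{(A^{-1}n,n)_\Gamma}<0 .$$

For a symmetric positive definite matrix $B$ with condition number at most $\kappa$, the Kantorovich inequality gives
$$Bw\cdot w\ge\frac{2\sqrt\kappa}{1+\kappa}|Bw||w|.$$
Thus $B$ turns every vector by at most the angle $\vartheta=\arcsin\frac{\kappa-1}{\kappa+1}$. Choose $\kappa$ with
$$\kappa_j(A)<\kappa<\cot^2\frac{\omega_j}4=\frac{1+\cos(\omega_j/2)}{1-\cos(\omega_j/2)}.$$
Then $\sin\vartheta<\cos(\omega_j/2)$, that is, $2\vartheta<\pi-\omega_j$.

The normals $n_\pm$ of the two sides at $x_j$ form the angle $\pi-\omega_j$. The closed cones of half-angle $\vartheta$ about $n_+$ and $n_-$ therefore meet only at the origin. Near $x_j$, the field $A^{-1}n$ lies in the corresponding cone on each side, and its length is bounded above and away from zero. By (3.2), there are compact sets $S_\pm\subset\mathbb R^2$ with $\delta=\operatorname{dist}(S_+,S_-)>0$ such that $\bar u\in S_\pm$ almost everywhere on the two segments of some length $\ell_0$ ending at $x_j$.

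This excludes continuity. Moreover, the square of the Slobodeckii seminorm of $\bar u$ is at least
$$\delta^2\int_0^{\ell_0}\!\!\int_0^{\ell_0}\frac{dr\,dr'}{(r+r')^2}=\infty ,$$
which proves (a).

For (b), the value $v(x_j)$ has distance at least $\delta/2$ from one of the two sets, say $S_+$. On the space $\mathcal P_k$ of vector polynomials of degree at most $k$, the functional
$$P\mapsto\int_0^1\operatorname{dist}(P(r),S_+)^2\,dr$$
is continuous and tends to infinity with $P$. It is positive on the closed set $\{P:\operatorname{dist}(P(0),S_+)\ge\delta/2\}$, so it has a positive minimum there. Scaling to $(0,\ell)$ gives (b). ∎

**Remark 3.2.** Scalar weights have $\kappa_j=1$, so none of them removes the jumps. Formula (3.2) and the fact that $\pi_j\neq 0$ do not use (3.1). Consequently, a piecewise smooth weight gives continuity at $x_j$ for all targets in $H^m(\Omega)$ if and only if $A^{-1}n$ is continuous at $x_j$.

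## 4 $L^2(\Gamma)$ penalties with continuous optimal controls

Let $\Omega$ be convex. On $\Gamma_j$, let $\tau$ be the unit tangent pointing from $x_j$ to $x_{j+1}$, and let $b$ be the affine function with
$$b(x_j)=-\cot(\omega_j/2),\qquad b(x_{j+1})=\cot(\omega_{j+1}/2).$$
Define a vector field $\nu$ and a piecewise smooth weight $M$ by
$$\nu=n+b\tau,\qquad Mw\cdot w=(w\cdot n)^2+\frac{(w\cdot\tau-b\,w\cdot n)^2}{1+b^2}. \tag{4.1}$$

**Lemma 4.1.** The field $\nu$ is continuous on $\Gamma$ and affine on each side. Moreover,
$$M\nu=n,\qquad\kappa_j(M)=\cot^2(\omega_j/4)\quad\text{for every }j.$$

*Proof.* From either side, $\nu(x_j)$ is the vector of length $1/\sin(\omega_j/2)$ along the exterior bisector. Since $\nu\cdot n=1$ and $\nu\cdot\tau-b\,\nu\cdot n=0$, polarization of (4.1) gives $M\nu\cdot w=n\cdot w$ for all $w$.

The matrix $M$ has trace $2$ and determinant $1/(1+b^2)$. Its eigenvalues are thus $1\pm|b|/\sqrt{1+b^2}$, which equal $1\pm\cos(\omega_j/2)$ at $x_j$. ∎

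For a piecewise smooth weight $A$, put
$$s_A=5/2\quad\text{if }A=M,\qquad s_A=3/2\quad\text{otherwise.}$$

**Theorem 4.2.** Let $\Omega$ be convex and $1/2<s<\xi-1/2$. Then
$$\|M^{-1}t(g)\|_{X^s}\le C\|g\|_{s-1/2}. \tag{4.2}$$
If $A$ is a piecewise smooth weight, $s<s_A$ and $y_d\in H^{s-1/2}(\Omega)$, then for $0\le\sigma<1/2$,
$$\|\bar u\|_{X^\sigma}+\|\bar g\|_{s-1/2}+\|M^{-1}A\bar u\|_{X^s}\le C\|y_d\|_{s-1/2}. \tag{4.3}$$
In particular, if $A=M$ and $y_d\in H^m(\Omega)$ for some $m>0$, then $\bar u\in C(\Gamma)\cap H^{1/2}(\Gamma)$ and $\bar y\in H^1(\Omega)$. The threshold in (3.1) is therefore sharp.

*Proof.* By Theorem 2.1(b), $\nabla z(g)$ and $q(g)$ belong to $H^{s+1/2}(\Omega)$. They are continuous and have traces in $H^s(\Gamma_j)$. Lemma 4.1 gives
$$M^{-1}t(g)=M^{-1}\partial_nz(g)-q(g)\nu .$$
The first term vanishes at the corners, and the second is continuous. This proves (4.2).

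Since $\bar g\in L^2(\Omega)$, we have $t(\bar g)\in\prod_jH^{1/2}(\Gamma_j)$. Hence $\bar u\in X^\sigma$ for all $\sigma<1/2$, and Theorem 2.1(c) gives $\bar y\in H^{m}(\Omega)$ for all $m<1$. If $s<3/2$, it follows that $\bar g\in H^{s-1/2}(\Omega)$. By (4.2),
$$\alpha M^{-1}A\bar u=M^{-1}t(\bar g)-\lambda(\bar g)\nu\in X^s. \tag{4.4}$$

Now let $A=M$ and $3/2\le s<5/2$. The case just proved gives $\bar u\in H^\sigma(\Gamma)$ for all $\sigma<3/2$. Then $\bar y\in H^m(\Omega)$ for all $m<2$, so $\bar g\in H^{s-1/2}(\Omega)$ and (4.4) applies again. Each step is a bounded linear map, which gives (4.3). ∎

**Remark 4.3.** The weight does not reproduce every feature of the energy penalty. By (3.2), $\bar u(x_j)$ is parallel to the bisector $\nu(x_j)$ when $A=M$. With the seminorm penalty of [12], a constant target is its own optimal control, so every corner value occurs.

The next theorem shows that convexity is needed in Theorem 4.2, and that locality is needed in Theorem 3.1.

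**Theorem 4.4.**

(a) If $\Omega$ is not convex and $A$ is any weight, some target in $H^{1/2}(\Omega)$ has an unbounded optimal control.

(b) For every polygon and every $\varepsilon\in(0,1)$, there is a self-adjoint operator $A$ on $L^2(\Gamma)$ with $\|A-I\|<\varepsilon$ such that $\bar u\in C(\Gamma)\cap H^{1/2}(\Gamma)$ for all $\alpha>0$ and all $y_d\in H^m(\Omega)$, $m>0$.

*Proof.* For (a), take $g$ from Lemma 2.3 and $y_d=EKg-g$. Since $\xi<1$, the function $A\bar u$ is unbounded, and hence so is $\bar u$.

For (b), let $Z$ be the set of all $\zeta$ with $0<\operatorname{Re}\zeta\le1$ that solve (1.3) for one of the angles $\omega_j$. This set is finite, is closed under conjugation, contains $1$, and lies in $\{\operatorname{Re}\zeta>1/2\}$. For each endpoint of each side, let $r$ be the distance to that endpoint along the side. Let $\chi(r)$ be a smooth cutoff that equals one near $r=0$, takes values in $[0,1]$, and is supported in the nearest third of the side.

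We use Kondrat'ev's expansion for the stream function of $z(g)$ [8, Section 5]. It gives an integer $L$ with the following property. If $g\in H^m(\Omega)$, $m>0$, and $\delta>0$ is small, then $t(g)$ is the sum of a function in $\prod_jH^{1/2+\delta}(\Gamma_j)$ and a linear combination, with vector coefficients, of the functions
$$\chi\,r^{\zeta-1}\log^lr,\qquad\zeta\in Z,\quad0\le l<L. \tag{4.5}$$
Let $X_\circ\subset X^{1/2+\delta}$ consist of the functions that vanish at all corners. Since $1\in Z$, both $t(g)$ and $n$ are combinations of the functions (4.5) modulo $X_\circ$.

For $0<\rho<1$, let $B$ be the sum, over all endpoints of all sides, of the operators
$$v\mapsto\chi(r)\big[\rho^{1/2}(\chi v)(\rho r)+\rho^{-1/2}(\chi v)(r/\rho)\big],$$
where $\chi v$ is extended by zero to $(0,\infty)$. The two dilations are unitary on $L^2(0,\infty)$ and adjoint to each other. The cutoffs have disjoint supports up to a null set. Hence $B$ is self-adjoint and $\|B\|\le2$. Also $BX_\circ\subset X_\circ$.

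Fix $\zeta\in Z$. Modulo $X_\circ$, the operator $B$ maps each function (4.5) to $\beta_\zeta$ times itself plus terms with smaller $l$, where
$$\beta_\zeta=\rho^{\zeta-1/2}+\rho^{1/2-\zeta}.$$
We have $|\beta_\zeta|\to\infty$ as $\rho\to0$. For small $\rho$, set
$$G=\prod_{\zeta\in Z}(I-B/\beta_\zeta)^L .$$
This is a real polynomial in $B$, so it is self-adjoint. It maps $t(g)$ and $n$ into $X_\circ$, and $\|G-I\|\to0$ as $\rho\to0$. Take $A=G^{-1}$ with $\rho$ small. Lemma 2.2 gives $\bar g\in H^{\min\{m,1/2\}}(\Omega)$ and
$$\alpha\bar u=G\big(t(\bar g)-\lambda(\bar g)n\big)\in X_\circ .\qquad∎$$

## 5 FEM for the weighted and the unweighted problem

In this section $\Omega$ is convex, $A$ is a piecewise smooth weight, and the triangulations are conforming and quasi-uniform. The pair $Y_h\subset H^1(\Omega)$, $W_h\subset L^2(\Omega)$ is either the Mini element, for which we set $k=1$, or the Taylor–Hood element $\mathcal P_k$–$\mathcal P_{k-1}$ with $k\ge2$. For Taylor–Hood elements we assume that every triangle has an interior vertex. Constants are independent of $h$ but may depend on $\alpha$.

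Let $Y_h^0=Y_h\cap H_0^1(\Omega)$, let $Y_h(\Gamma)$ be the trace space, and put $U_h=Y_h(\Gamma)\cap V^0(\Gamma)$. A field $w$ is *discretely solenoidal* if $(\nabla\cdot w,\chi_h)=0$ for all $\chi_h\in W_h$. Let $Z_h$ be the space of discretely solenoidal fields in $Y_h^0$. For $v_h\in U_h$, the discrete state $E_hv_h\in Y_h$ is the discretely solenoidal field with trace $v_h$ such that
$$(\nabla E_hv_h,\nabla\phi_h)=0\qquad\forall\phi_h\in Z_h.$$

Define $P_h:L^2(\Gamma)\to Y_h(\Gamma)$ by
$$(M(u-P_hu),v_h)_\Gamma=0\qquad\forall v_h\in Y_h(\Gamma). \tag{5.1}$$
Since $\nu\in Y_h(\Gamma)$ and $M\nu=n$, this projection preserves the flux, so it maps $V^0(\Gamma)$ into $U_h$. Theorem 4.2 suggests the discrete control space
$$U_h^A=\{A^{-1}Mv_h:v_h\in Y_h(\Gamma)\}\cap V^0(\Gamma).$$
The discrete problem is
$$\min_{u_h\in U_h^A}\ \frac12\|E_hP_hu_h-y_d\|^2+\frac\alpha2(Au_h,u_h)_\Gamma. \tag{5.2}$$
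It has a unique solution $\bar u_h$, and we put $\bar y_h=E_hP_h\bar u_h$.

For $A=M$ we have $U_h^A=U_h$, and (5.2) is the usual discretization. For $A=I$, it is a new discretization of the original problem, whose controls can jump at the corners.

### 5.1 Matrix representation of (5.2)

Let $\mathcal S$ and $\mathcal N$ be the mass matrices of $Y_h(\Gamma)$ with weights $M$ and $MA^{-1}M$. Suppose that $u_h=A^{-1}Mv_h$ and that $v_h$ has coefficient vector $\underline v$. The boundary datum $P_hu_h$ then has coefficient vector $\underline w=\mathcal S^{-1}\mathcal N\underline v$, and
$$(Au_h,u_h)_\Gamma=\underline v^T\mathcal N\underline v=\underline w^T\mathcal S\mathcal N^{-1}\mathcal S\,\underline w .$$
In the unknown $\underline w$, problem (5.2) is the quadratic program of [12, Remark 5.5] with the boundary mass matrix replaced by $\mathcal S\mathcal N^{-1}\mathcal S$. For $A=M$ this matrix is $\mathcal S$. The Stokes solves, the flux constraint and the number of unknowns do not change.

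### 5.2 Error analysis

We state the results first.

**Theorem 5.1.** Let $1/2<s<\min\{k,\ \xi-1/2,\ s_A\}$ and $y_d\in H^{s-1/2}(\Omega)$. Then
$$\|\bar u-\bar u_h\|_\Gamma\le Ch^s\|y_d\|_{s-1/2}.$$
If in addition $s<s_A-1/2$, the same bound holds for $\|\bar y-\bar y_h\|$.

**Theorem 5.2.** If $\xi-1/2<s_A$, there are $m>\xi-1$ and $y_d\in H^m(\Omega)$ such that, for every $k$ and all small $h$,
$$\|\bar u-\bar u_h\|_\Gamma\ge ch^{\xi-1/2}.$$

The third result concerns the scheme of [12, Remark 5.4] itself. For $A=I$, let $u_h^0$ minimize
$$J_h(v_h)=\tfrac12\|E_hv_h-y_d\|^2+\tfrac\alpha2\|v_h\|_\Gamma^2$$
over $U_h$, and put $y_h^0=E_hu_h^0$. Define the postprocessed control $\tilde u_h=M\tilde v_h$, where $\tilde v_h\in Y_h(\Gamma)$ solves
$$(M\tilde v_h,w_h)_\Gamma=(u_h^0,w_h)_\Gamma\qquad\forall w_h\in Y_h(\Gamma). \tag{5.3}$$

**Theorem 5.3.** Let $A=I$.

(a) If $1/2<s<\min\{1,\xi-1/2\}$ and $y_d\in H^{s-1/2}(\Omega)$, then
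$$\|\bar u-\tilde u_h\|_\Gamma+\|\bar y-y_h^0\|\le Ch^s\|y_d\|_{s-1/2}.$$

(b) Let $y_d\in H^1(\Omega)$ with $\pi_j(y_d)\neq0$ for some $j$, and let $h$ be small. Then $\|\bar u-u_h^0\|_\Gamma\ge ch^{1/2}$. If $k\ge2$ and $\xi>3/2$, then also
$$J_h(u_h^0)-J(\bar u)=\tfrac12(\bar y-y_h^0,y_d)\ge ch .$$

Thus one boundary mass solve improves the control computed in [12], while a higher polynomial degree alone cannot push its optimal value beyond first order.

The proofs use linear operators $\Pi:H^1_0(\Omega)\to Y_h^0$ and $S:L^2(\Omega)\to W_h$ such that $w-\Pi w$ is discretely solenoidal and, on every triangle $T$,
$$\begin{aligned}h^{-1}\|w-\Pi w\|_{L^2(T)}+\|\nabla(w-\Pi w)\|_{L^2(T)}&\le C\inf_{w_h\in Y_h}\|\nabla(w-w_h)\|_{L^2(D_T)},\\ \|p-Sp\|_{L^2(T)}&\le C\inf_{\chi_h\in W_h}\|p-\chi_h\|_{L^2(D_T)}.\end{aligned} \tag{5.4}$$
Here $D_T$ is a patch around $T$ of diameter $O(h)$. For $S$, take a local $L^2$-stable projection. For $\Pi$, take a Scott–Zhang projection and apply to the remainder the quasi-local Fortin operator of [3] for the Mini element, or of [10] for Taylor–Hood elements.

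Let $d=\operatorname{dist}(\cdot,\Gamma)$ and $\varrho=d+h$. On each patch $D_T$, the values of $\varrho$ are comparable.

**Lemma 5.4.** Suppose that $e_h\in Z_h$ and that the matrix field $F\in L^2(\Omega)$ satisfies $(\nabla e_h,\nabla\phi_h)=(F,\nabla\phi_h)$ for all $\phi_h\in Z_h$. Then
$$\|\varrho\nabla e_h\|\le C(\|\varrho F\|+\|e_h\|).$$

*Proof.* Let $\mathcal B$ be the Bogovskii operator associated with a disc $D\Subset\Omega$; see [7]. It is bounded from $L^2(\Omega)$ to $H_0^1(\Omega)$, and $\nabla\cdot\mathcal Bf=f$ if $(f,1)=0$. The value $\mathcal Bf(x)$ depends only on the values $f(x')$ for which $x$ lies on a segment from $x'$ to $D$.

Since $\Omega$ is convex, $d$ is concave. Such points therefore satisfy $d(x)\ge\min\{d(x'),\inf_Dd\}\ge c\,d(x')$. Hence, for every $a>0$,
$$\int_{\{\varrho<a\}}|\nabla\mathcal Bf|^2\le C\int_{\{\varrho<Ca\}}|f|^2 .$$
Multiplying by $a^{-3}$ and integrating in $a$ gives
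$$\|\varrho^{-1}\nabla\mathcal Bf\|\le C\|\varrho^{-1}f\|. \tag{5.5}$$

For a finite element function $v_h$, let $v_h^\varrho$ be obtained by multiplying each nodal coefficient by the value of $\varrho^2$ at its node. For a bubble we use the barycenter. The oscillation of $\varrho^2$ on a triangle is at most $Ch\varrho$. Norm equivalence and the inverse inequality on each triangle therefore give
$$\|\varrho^{-1}(\nabla e_h^\varrho-\varrho^2\nabla e_h)\|\le C\|e_h\|,\qquad\|\chi_h^\varrho-\varrho^2\chi_h\|\le Ch\|\varrho\chi_h\|\quad(\chi_h\in W_h).$$
Since $e_h\in Z_h$,
$$(\nabla\cdot e_h^\varrho,\chi_h)=(\nabla\cdot e_h^\varrho-\varrho^2\nabla\cdot e_h,\chi_h)+(\nabla\cdot e_h,\varrho^2\chi_h-\chi_h^\varrho).$$
The right side is bounded by $C\|e_h\|\,\|\varrho\chi_h\|$. By the Hahn–Banach theorem, there is an $f$ with $\|\varrho^{-1}f\|\le C\|e_h\|$ and $(f,\chi_h)=(\nabla\cdot e_h^\varrho,\chi_h)$ for all $\chi_h\in W_h$. Taking $\chi_h=1$ shows that $(f,1)=0$.

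Thus $\phi_h=e_h^\varrho-\Pi\mathcal Bf$ belongs to $Z_h$. By (5.4) and (5.5),
$$\|\varrho^{-1}(\nabla\phi_h-\varrho^2\nabla e_h)\|\le C\|e_h\|.$$
Consequently,
$$\begin{aligned}\|\varrho\nabla e_h\|^2&=(\nabla e_h,\varrho^2\nabla e_h-\nabla\phi_h)+(F,\nabla\phi_h)\\&\le C\|\varrho\nabla e_h\|\,\|e_h\|+\|\varrho F\|\big(\|\varrho\nabla e_h\|+C\|e_h\|\big).\end{aligned}$$
Young's inequality finishes the proof. ∎

**Lemma 5.5.** Let $v_h\in U_h$, and let $(y,p)$ solve (1.1) with datum $v_h$ and $(p,1)=0$. Put
$$e=y-E_hv_h,\qquad\mathcal E(v_h)=\inf_{w_h\in Y_h}\|\nabla(y-w_h)\|+\inf_{\chi_h\in W_h}\|p-\chi_h\|.$$
For $1\le\mu<\xi$ and $g\in H^{\mu-1}(\Omega)$,
$$|(g,e)|\le Ch^\mu\|g\|_{\mu-1}\,\mathcal E(v_h)\qquad\text{if }\mu\le k, \tag{5.6}$$
$$|(g,e)|\le Ch^\mu\|g\|_{\mu-1}\|v_h\|_{H^{1/2}(\Gamma)}\qquad\text{if }\mu<k+1/2. \tag{5.7}$$

*Proof.* The error $e\in H_0^1(\Omega)$ is discretely solenoidal, and
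$$(\nabla e,\nabla\phi_h)=(p-Sp,\nabla\cdot\phi_h)\qquad\forall\phi_h\in Z_h. \tag{5.8}$$
Therefore $e_h=\Pi e$ satisfies the hypothesis of Lemma 5.4 with
$$F=(p-Sp)I-\nabla(e-\Pi e).$$
Testing with $e_h$ and using (5.4) gives
$$\|F\|+\|\nabla e\|+\|p-Sp\|\le C\mathcal E(v_h). \tag{5.9}$$

Write $z=z(g)$ and $q=q(g)$. Since $\Pi z\in Z_h$, equation (5.8) yields
$$(g,e)=\big(\nabla(z-\Pi z),\nabla e-(p-Sp)I\big)-(q-Sq,\nabla\cdot e). \tag{5.10}$$
Together with Theorem 2.1(b), this proves (5.6). Put $N=\|v_h\|_{H^{1/2}(\Gamma)}$. Since $\mathcal E(v_h)\le CN$, we also obtain (5.7) for $\mu\le k$. The case $\mu=1$ and (5.4) give $\|e\|+\|e_h\|\le ChN$.

It remains to treat $\mu=k+\beta$ with $0<\beta<1/2$. Interior Stokes estimates on a Whitney covering give
$$\|d\nabla^2y\|+\|d\nabla p\|\le CN.$$
On triangles within a fixed large multiple of $h$ from $\Gamma$, we use (5.9) and $\varrho\le Ch$. On the others we use (5.4), first order approximation, and $\varrho\le Cd$ on $D_T$. This gives
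$$\|\varrho(p-Sp)\|+\|\varrho\nabla(e-\Pi e)\|\le ChN .$$
Lemma 5.4 now implies $\|\varrho\nabla e\|\le ChN$. By Hölder's inequality and (5.9),
$$\|\varrho^\beta\nabla e\|+\|\varrho^\beta(p-Sp)\|\le Ch^\beta N .$$

For $\beta<1/2$ one has Hardy's inequality $\|d^{-\beta}f\|\le C\|f\|_\beta$ [13, Section 1.4.4]. Hence
$$\begin{aligned}\|\varrho^{-\beta}\nabla(z-\Pi z)\|+\|\varrho^{-\beta}(q-Sq)\|&\le Ch^k\big(\|d^{-\beta}\nabla^{k+1}z\|+\|d^{-\beta}\nabla^kq\|\big)\\&\le Ch^k\|g\|_{\mu-1}.\end{aligned}$$
Inserting the last two bounds into (5.10) proves (5.7). ∎

Comparison with a quasi-interpolant and the inverse inequality give the following standard estimates for $\sigma\ne1/2$:
$$\begin{aligned}\|u-P_hu\|_\Gamma&\le Ch^\sigma\|u\|_{X^\sigma},&&0\le\sigma\le k+1,\\ \|P_hu\|_{H^{1/2}(\Gamma)}&\le Ch^{\sigma-1/2}\|u\|_{X^\sigma},&&0\le\sigma<1/2,\\ \|u-P_hu\|_{H^{1/2}(\Gamma)}&\le Ch^{\sigma-1/2}\|u\|_{X^\sigma},&&1/2<\sigma<3/2.\end{aligned} \tag{5.11}$$
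They also hold for the unweighted $L^2(\Gamma)$ projection $Q_h$ onto $Y_h(\Gamma)$.

**Lemma 5.6.** Let $R_h=E-E_hP_h$, let $\sigma\in[0,3/2)\setminus\{1/2\}$, and let $u\in V^0(\Gamma)\cap X^\sigma$.

(a) For $0<\varepsilon<1/2$, we have $\|R_hu\|\le Ch^{\sigma+1/2-\varepsilon}\|u\|_{X^\sigma}$.

(b) If $k\ge2$ and $\xi>3/2$, then $|(g,R_hu)|\le Ch^{\sigma+1}\|g\|_{1/2}\|u\|_{X^\sigma}$.

(c) If $1/2<s<\min\{k,\xi-1/2\}$, then $|(g,R_hu)|\le Ch^s\|g\|_{s-1/2}\|u\|_\Gamma$.

*Proof.* Put $v=M^{-1}t(g)$. By (2.1) and (5.1),
$$(g,R_hu)=-\big(M(v-P_hv),u-P_hu\big)_\Gamma+\big(g,(E-E_h)P_hu\big). \tag{5.12}$$
This is where the weight is used. The first term contains the approximation error of $v$, which has no jumps, in place of that of $t(g)$.

We claim that
$$\mathcal E(P_hu)\le Ch^{\sigma-1/2}\|u\|_{X^\sigma}.$$
For $\sigma<1/2$, this follows from $\mathcal E(P_hu)\le C\|P_hu\|_{H^{1/2}(\Gamma)}$. For $\sigma>1/2$, write $P_hu=u+(P_hu-u)$, and use Theorem 2.1(c) and (5.11).

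For (a), we have $\|v\|_{X^{1/2-\varepsilon}}\le C\|g\|$. Apply (5.11) to the first term of (5.12), and (5.6) with $\mu=1$ to the second. For (b), use (4.2) with $s=1$ and (5.6) with $\mu=3/2$. For (c), use (4.2), the estimate (5.7) with $\mu=s+1/2$, and $\|P_hu\|_{H^{1/2}(\Gamma)}\le Ch^{-1/2}\|u\|_\Gamma$. ∎

*Proof of Theorem 5.1.* By linearity, assume $\|y_d\|_{s-1/2}=1$. Put $\tilde E=E_hP_h$. By Lemma 5.6(a), $\tilde E$ is bounded from $V^0(\Gamma)$ to $L^2(\Omega)$, uniformly in $h$.

By (4.3), $v=M^{-1}A\bar u$ is bounded in $X^s$. Let
$$u^*=A^{-1}M(P_hv+c\nu),\qquad c=\frac{(A^{-1}M(v-P_hv),n)_\Gamma}{(A^{-1}n,n)_\Gamma}.$$
Then $u^*\in U_h^A$ and $\|\bar u-u^*\|_\Gamma\le Ch^s$. Test the continuous and discrete optimality conditions with $w=\bar u_h-u^*$ and subtract. This gives
$$\alpha(Aw,w)_\Gamma+\|\tilde Ew\|^2=\alpha(A(\bar u-u^*),w)_\Gamma+(\bar g,R_hw)+(\bar y-\tilde Eu^*,\tilde Ew). \tag{5.13}$$
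The first two terms on the right are bounded by $Ch^s\|w\|_\Gamma$, using Lemma 5.6(c) and (4.3). Since $\bar y-\tilde Eu^*=R_h\bar u+\tilde E(\bar u-u^*)$, it remains to prove
$$|(R_h\bar u,\tilde Ew)|\le Ch^s\|w\|_\Gamma. \tag{5.14}$$

If $s<1$, choose $\sigma\in(s-1/2,1/2)$. Lemma 5.6(a) gives $\|R_h\bar u\|\le Ch^s$, and (5.14) follows.

If $s\ge1$, then $k\ge2$ and $\xi>3/2$. For $s<3/2$, choose $\sigma\in(s-1,1/2)$. For $s\ge3/2$, which occurs only if $A=M$, choose $\sigma\in(s-1,3/2)$. In both cases (4.3) bounds $\bar u$ in $X^\sigma$. Lemma 5.6(a), (b) and Theorem 2.1(a) give
$$|(R_h\bar u,\tilde Ew)|\le|(R_h\bar u,Ew)|+\|R_h\bar u\|\,\|R_hw\|\le Ch^{\sigma+1-2\varepsilon}\|w\|_\Gamma .$$
For small $\varepsilon$, this is (5.14). The control estimate follows.

Finally, $\|\bar y-\bar y_h\|\le\|R_h\bar u\|+C\|\bar u-\bar u_h\|_\Gamma$. We have bounded $\|R_h\bar u\|$ for $s<1$. If $A=M$ and $1\le s<2$, apply Lemma 5.6(a) with $s-1/2<\sigma<\min\{s,3/2\}$. ∎

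*Proof of Theorem 5.2.* Take $g$ from Lemma 2.3 and $y_d=EKg-g$, so that $\bar u=Kg$. As in the proof of Theorem 4.2, $y_d\in H^m(\Omega)$ for all $m<1$. If $A=M$, this holds for all $m<\min\{\xi,2\}$. In both cases the hypothesis allows some $m>\xi-1$.

Let $(0,\ell)$ be the mesh edge of $\Gamma_j$ at $x_j$, so that $\ell$ is comparable to $h$. On this edge,
$$\alpha M^{-1}A\bar u=\operatorname{Re}(r^{\zeta-1}a')-c\nu+O(r^\xi),\qquad a'=M(x_j)^{-1}a\ne0,$$
with $M(x_j)$ taken from $\Gamma_j$. Both $\nu$ and $M^{-1}A\bar u_h$ belong to $\mathcal P_k$ there.

The root $\zeta$ is not an integer, because $1<\xi<3$ and $2$ does not solve (1.3) for $0<\omega<\pi$. Hence the functions $\operatorname{Re}(\ell^{\,i\operatorname{Im}\zeta}r^{\zeta-1}a')$, $\ell>0$, form a compact subset of $L^2(0,1)$ that is disjoint from $\mathcal P_k$. Scaling gives
$$\|\bar u-\bar u_h\|_\Gamma\ge c\ell^{\xi-1/2}-C\ell^{\xi+1/2}.\qquad∎$$

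*Proof of Theorem 5.3.* (a) Assume $\|y_d\|_{s-1/2}=1$ and choose $\sigma\in(s/2,1/2)$. The $L^2(\Gamma)$ projection of $\bar u$ onto $U_h$ is
$$u^*=Q_h\bar u-c\,Q_hn,\qquad c=-\frac{(\bar u-Q_h\bar u,n-Q_hn)_\Gamma}{\|Q_hn\|_\Gamma^2}=O(h^{2\sigma}).$$
For $g\in L^2(\Omega)$,
$$(g,E(\bar u-u^*))=-(t(g)-Q_ht(g),\bar u-Q_h\bar u)_\Gamma-c\,(t(g),Q_hn)_\Gamma=O(h^{2\sigma})\|g\| .$$
By (5.7) with $\mu=1$ and (5.11), $\|(E-E_h)u^*\|\le Ch^{\sigma+1/2}$. Therefore $\|\bar y-E_hu^*\|\le Ch^s$.

Identity (5.13) also holds for $w=u_h^0-u^*\in U_h$, and its first term on the right now vanishes. Lemma 5.6(c) gives $\|w\|_\Gamma+\|E_hw\|\le Ch^s$. This proves the state estimate, together with
$$\|u_h^0-Q_h\bar u\|_\Gamma\le Ch^s.$$
Put $v=M^{-1}\bar u\in X^s$. By (5.1) and (5.3),
$$(M(\tilde v_h-P_hv),w_h)_\Gamma=(u_h^0-Q_h\bar u,w_h)_\Gamma\qquad\forall w_h\in Y_h(\Gamma).$$
Thus $\|\tilde v_h-P_hv\|_\Gamma\le Ch^s$, and (5.11) completes the proof of (a).

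(b) The first bound is Theorem 3.1(b). Testing each optimality condition with its own solution gives
$$2J(\bar u)=\|y_d\|^2-(\bar y,y_d),\qquad 2J_h(u_h^0)=\|y_d\|^2-(y_h^0,y_d).$$
This proves the stated identity. Expanding the squares and using (2.3), we also have
$$J_h(u_h^0)-J(\bar u)=\tfrac12\|y_h^0-\bar y\|^2+\tfrac\alpha2\|u_h^0-\bar u\|_\Gamma^2-(\bar g,R_hu_h^0).$$
The second term is at least $ch$. Choose $1<s<\min\{3/2,\xi-1/2\}$. Since $\|u_h^0\|_\Gamma$ is bounded, (4.3) and Lemma 5.6(c) show that the last term is $O(h^s)$. ∎

**Remark 5.7.** Theorem 5.2 shows that the limit $\xi-1/2$ in Theorem 5.1 is exact whenever it is below $s_A$ and does not exceed $k$. We do not claim that the limits $k$ and $s_A$ are exact. The error estimates of this section do not cover nonconvex polygons.

## 6 Examples

We apply the theorems to the two domains of [12, Section 6]. The orders below are consequences of the proofs; we report no computations.

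**Example 6.1.** Let $\Omega=(0,1)^2$, for which $\xi\approx2.740$. The threshold is
$$\cot^2(\pi/8)=3+2\sqrt2\approx5.83 .$$
The field in (4.1) is $\nu(x)=2x-(1,1)$, and the eigenvalues of $M$ lie between $1-1/\sqrt2$ and $1+1/\sqrt2$.

The table gives the $L^2(\Gamma)$ orders of the control for smooth targets. The standard scheme is limited to the stated order for generic targets, in agreement with the rate $0.51$ measured in [12, Example 6.2]. The other methods attain every order below the stated value.

| Element | $A=I$, standard scheme | $A=I$, postprocessed by (5.3) | $A=I$, scheme (5.2) | $A=M$, scheme (5.2) |
|---|---|---|---|---|
| Mini | at most $1/2$ | $1$ | $1$ | $1$ |
| $\mathcal P_2$–$\mathcal P_1$ | at most $1/2$ | $1$ | $3/2$ | $2$ |
| $\mathcal P_k$–$\mathcal P_{k-1}$, $k\ge3$ | at most $1/2$ | $1$ | $3/2$ | $\xi-1/2\approx2.24$ |

**Example 6.2.** Let $\Omega$ be the L-shaped domain, for which $\xi\approx0.544$. By Theorem 4.4(a), every weight leaves some optimal control unbounded at the reentrant corner. By Theorem 4.4(b), an arbitrarily small nonlocal change of the inner product makes the controls continuous for all targets in $H^m(\Omega)$, $m>0$. The singularities therefore depend on the inner product, and are not forced by the choice of $L^2(\Gamma)$ as control space.
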